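# The Sample Complexity of Heuristic-Guided Reinforcement Learning: Consistency Beats Improvability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples a heuristic value function can save a reinforcement learner, whatever algorithm it runs. Cheng, Kolobov and Swaminathan showed that *improvable* heuristics, which lie below their own Bellman backup, keep the bias of horizon shortening small. They concluded that learning, unlike planning, favors pessimistic heuristics. We show that this preference reverses once the learner must reduce the heuristic's error by a constant factor.

Consider large tabular MDPs with horizon $H$, a generative model, and a heuristic of error $\delta$ whose one-step lookahead is noiseless. Up to a logarithm, an $\varepsilon$-optimal policy costs $1+H^2\min\{\Phi,H\}/\varepsilon^2$ samples per state-action pair. Here $\Phi=\delta^2$ for a generic heuristic, $(\delta-\varepsilon)_+^2$ for an improvable one, and $\delta(\delta+\varepsilon)/H$ for a consistent (optimistic) one. Improvability thus subtracts $\varepsilon$ from the error, while consistency saves a factor of $H$. In particular, the exact value function of an $(\varepsilon+\sqrt H)$-optimal policy gives no worst-case speedup over learning from scratch. We also treat noisy lookahead.

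## 1 Introduction

Long horizons make reinforcement learning (RL) expensive. With rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$, learning an $\varepsilon$-optimal policy from scratch takes about $H^3/\varepsilon^2$ samples per state-action pair [2–5].

Heuristic-Guided RL (HuRL) [1] aims to lower this cost using a guess $h$ of the optimal value function $V^*$. It replaces the reward and discount by

$$\tilde r(s,a)=r(s,a)+(1-\lambda)\gamma\,\mathbb E_{s'|s,a}[h(s')],\qquad \tilde\gamma=\lambda\gamma. \tag{1}$$

The analysis in [1] splits the loss into a bias and a regret. It shows that the bias is especially small for improvable heuristics, which include the value functions of policies and the outputs of pessimistic offline RL. On this basis it recommends pessimistic heuristics over the admissible and consistent ones used in search. It does not bound the number of samples needed to make the regret small.

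In this paper we determine that cost for the best possible algorithm. The table lists some consequences, in samples per state-action pair and up to logarithms. It assumes noiseless lookahead, and its two middle columns assume an error $\delta\le\sqrt H$.

| Heuristic | Reach $\varepsilon=\delta$ | Reach $\varepsilon=\delta/2$ | No speedup once |
|---|---|---|---|
| Generic | $H^2$ | $H^2$ | $\delta\ge\sqrt H$ |
| Improvable | $1$ | $H^2$ | $\delta\ge\varepsilon+\sqrt H$ |
| Consistent | $H$ | $H$ | $\delta\asymp H$ |

An improvable heuristic yields a $\delta$-optimal policy almost for free. For halving that error, it is no more useful than a generic heuristic.

Our main contribution is the lower bound. It comes from an MDP in which $V^*$ performs a random walk with large steps while the heuristic trails one step behind. The bound covers all adaptive learners, including HuRL with any base algorithm and any schedule for $\lambda$. A single algorithm, assembled from known components, matches it for all three classes. We also show that the generic and improvable rates coincide with HuRL's worst-case bias at $(1-\lambda)\gamma=n^{-1/2}$, where $n$ is the number of samples per pair.

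## 2 Preliminaries

### 2.1 Notation

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ has $S$ states, $A$ actions, rewards in $[0,1]$, and horizon $H=1/(1-\gamma)\ge2$. For $f:\mathcal S\to\mathbb R$, let $P_{s,a}f$ and $\mathrm{Var}_{s,a}f$ be the mean and variance of $f(s')$ under $s'\sim P(\cdot|s,a)$. We drop the subscripts when they are clear. We write $\mathrm{sp}(f)=\max f-\min f$, $f(d)=\mathbb E_{s\sim d}f(s)$, and $t_+=\max\{t,0\}$.

The Bellman operators are

$$(\mathcal Bf)(s,a)=r(s,a)+\gamma P_{s,a}f,\qquad(\mathcal Tf)(s)=\max_a(\mathcal Bf)(s,a).$$

Policies are stationary and may be randomized. A policy $\pi$ is *$\varepsilon$-optimal* if its *loss* $\|V^*-V^\pi\|_\infty$ is at most $\varepsilon$. For a constant $e$, iterating the Bellman operator of $\pi$ gives

$$f\le(\mathcal Bf)(\cdot,\pi)+e\quad\Longrightarrow\quad f\le V^\pi+He, \tag{2}$$

and likewise with both inequalities reversed.

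Given a heuristic $h$, we use the shaped reward [6] and the residual

$$\bar r(s,a)=(\mathcal Bh)(s,a)-h(s),\qquad u^*=V^*-h.$$

They satisfy $u^*(s)=\max_a\{\bar r(s,a)+\gamma P_{s,a}u^*\}$, with the maximum attained at an optimal action $\pi^*(s)$. The letters $c,C$ denote positive absolute constants.

### 2.2 Setup: Three Classes of Heuristics

Fix an *error* $\delta\in(0,H]$ and a *lookahead noise* $\sigma\ge0$. We consider pairs $(\mathcal M,h)$ with $\mathrm{Var}_{s,a}h\le\sigma^2$ for all $(s,a)$, in three classes:

- **Generic** ($\mathsf{gen}$): $0\le V^*-h\le\delta$.
- **Improvable** ($\mathsf{imp}$): $\mathcal Th\ge h$ and $V^*-h\le\delta$.
- **Consistent** ($\mathsf{con}$): $\mathcal Th\le h$ and $h-V^*\le\delta$.

Improvable heuristics satisfy $h\le V^*$, and consistent ones satisfy $h\ge V^*$. The sign in the generic class is immaterial, since a heuristic with $0\le h-V^*\le\delta$ or $|h-V^*|\le\delta/2$ becomes generic after a known shift. When $\sigma=0$, one sample reveals $(\mathcal Bh)(s,a)$ exactly, although the MDP may still be stochastic.

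The learner knows everything except $P$. It adaptively queries pairs $(s,a)$, receives an independent sample from $P(\cdot|s,a)$ for each query, and outputs a policy. Let $N_{\mathsf C}(\varepsilon)$ be the smallest query budget with which some learner returns an $\varepsilon$-optimal policy with probability at least $9/10$ on every instance of class $\mathsf C$. Queries can simulate trajectories, so lower bounds on $N_{\mathsf C}$ also apply to online interaction.

## 3 The Value of a Heuristic

### 3.1 Main Result

Define

$$n_{\mathsf C}=1+\frac{H^2}{\varepsilon^2}\min\{\sigma^2+\Phi_{\mathsf C},\,H\},$$

where

$$\Phi_{\mathsf{gen}}=\delta^2,\qquad\Phi_{\mathsf{imp}}=(\delta-\varepsilon)_+^2,\qquad\Phi_{\mathsf{con}}=\frac{\delta(\delta+\varepsilon)}H.$$

**Theorem 1.** *Let $A\ge3$, $S\ge8\sqrt H$ and $0<\varepsilon\le H/3072$. The following hold for each class $\mathsf C$.*

*(a) $N_{\mathsf C}(\varepsilon)\ge c\,SA\,n_{\mathsf C}$.*

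*(b) $N_{\mathsf C}(\varepsilon)\le C\,SA\,n_{\mathsf C}\log(SAH/\varepsilon)$, except possibly when $\mathsf C=\mathsf{imp}$, $\sigma>0$ and $|\delta-\varepsilon|<\varepsilon/2$ all hold. In that case the same budget gives a $2\varepsilon$-optimal policy.*

*(c) Suppose that the instance includes a known initial distribution $d_0$, and the learner need only ensure $V^*(d_0)-V^\pi(d_0)\le\varepsilon$. Then (a) still holds, with $\Phi_{\mathsf{imp}}$ replaced by $(\delta-96\varepsilon)_+^2$.*

For $\delta\ge2\varepsilon$, the improvable and generic rates agree up to a constant. Moreover, $\Phi_{\mathsf{imp}}<\Phi_{\mathsf{con}}$ requires $\varepsilon>\delta(1-\sqrt{2/H})$. An improvable heuristic is therefore preferable to a consistent one only when the target is essentially no better than the heuristic's own error.

### 3.2 Algorithm

The algorithm estimates the shaped reward and then learns the residual $u^*$ pessimistically. It is not told the class, $\delta$ or $\sigma$.

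> **Algorithm 1.** Input: heuristic $h$, batch size $m$, number of batches $k$ (a multiple of 25), grid width $\xi>0$.
>
> 1. At each $(s,a)$, draw $k$ batches of $m$ next states.
> 2. Let $\hat r(s,a)=r(s,a)-h(s)+\gamma\cdot(\text{median of the }k\text{ batch means of }h)$.
> 3. For $u:\mathcal S\to\mathbb R$, let $q_{s,a}(u)$ be the $(k/25)$-th smallest of the numbers
> $$Z_j(u)=\frac{\min u+\sum_{s'\in\text{batch }j}u(s')}{m+1},\qquad j=1,\dots,k.$$
> 4. Define $(\hat{\mathcal T}u)(s)=\max_a\{\hat r(s,a)+\gamma q_{s,a}(u)\}$. Find the greatest $\hat u\in(\xi\mathbb Z)^{\mathcal S}$ with $\hat u\le\hat{\mathcal T}\hat u$.
> 5. Return a policy $\hat\pi$ that attains the maximum in $\hat{\mathcal T}\hat u$.

Appendix A.4 shows that $\hat u$ exists. It can be computed by value iteration from above, rounding down to the grid at each step.

### 3.3 A Hard Example

Fix a step size $b$ and an accuracy $\varepsilon$ with

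$$0<b\le\sqrt H/8,\qquad 0<\varepsilon\le\min\{H/3072,\ Hb/768\}. \tag{3}$$

Put $K=\lceil4b\rceil$ and $\eta=48\varepsilon/(Hb)$. The *ladder* has states $x_i,y_i^+,y_i^-$ for $i=0,\dots,K+1$. Actions matter only at the *decision states* $x_1,\dots,x_K$, and each of these has a hidden correct action $\theta_i$.

- At a decision state $x_i$, the correct action leads to $y_i^-$ with probability $\frac12$. Every other action does so with probability $\frac12+\eta$. The remaining probability goes to $y_i^+$.
- State $x_0$ leads to $y_0^+$ with probability $1/K$, and otherwise to $y_0^-$.
- State $x_{K+1}$ leads to $y_{K+1}^-$ with probability $1/K$, and otherwise to $y_{K+1}^+$.
- State $y_i^\pm$ leads deterministically to $x_{i\pm1}$, with the index clipped to $[0,K+1]$.

Let $V(x_i)=H/2+ib$, and give each $y_i^\pm$ the value $V$ of its successor. The reward at $s$ is $(1-\gamma)V(s)$, with $\gamma b/K$ subtracted at $x_0$ and added at $x_{K+1}$. These rewards make $V^*=V$ for every $\theta$.

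The *lagged heuristic* is

$$\bar h(x_i)=\bar h(y_i^+)=\bar h(y_i^-)=V(x_i).$$

It is within $b$ of $V$ everywhere. It assigns the same value to both outcomes of every random transition. So it has no lookahead noise, and it says nothing about which action is correct.

The construction also suggests where the threshold $\sqrt H$ comes from. Rewards in $[0,1]$ allow $V^*$ to drift by at most $1$ per optimal step. A walk with steps of size $b$ and such a weak drift spreads over a range of order $b^2$, and this range must fit inside $[0,H]$.

## 4 Theoretical Analysis

Why do two mirror-image conditions have such different costs? We first establish the hardness of the ladder and transfer it to improvable heuristics. We then derive all three upper bounds from one comparison principle, and finally relate the rates to HuRL. The proofs are in Appendix A.

### 4.1 Lower Bound: Improvability Only Buys an Offset

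For a policy $\pi$, let $\bar\omega(\pi)$ be its probability of choosing an incorrect action, averaged over the decision states.

**Proposition 2.** *Under (3), the ladder has rewards in $[0,1]$, at most $8\sqrt H$ states, and $V^*=V$. There is a state distribution $d$, independent of $\theta$, such that every policy satisfies*

$$V^*(d)-V^\pi(d)\ge4\varepsilon\,\bar\omega(\pi),\qquad\|V^*-V^\pi\|_\infty\le96\varepsilon.$$

A successful learner must therefore identify most of the correct actions. This takes on the order of $\eta^{-2}\asymp H^2b^2/\varepsilon^2$ samples per pair.

To make a heuristic $h$ improvable, we add a *stay action* at every state $s$. It earns $(1-\gamma)h(s)$ and remains at $s$. For a policy $\pi$ of the enlarged MDP, let $\pi'$ be $\pi$ conditioned on not staying. Where $\pi$ stays with probability one, let $\pi'$ take any fixed original action.

**Lemma 3.** *Suppose $0\le h\le V^*$. Adding the stay action leaves $V^*$ unchanged and makes $h$ the value function of the policy that always stays. In particular, $h$ is improvable. If $V^\pi>h$ at every state, or if $V^{\pi'}\ge h$ at every state, then $V^{\pi'}\ge V^\pi$.*

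Suppose that we lower the lagged heuristic until it lies more than $\varepsilon$ below $V^*$. Then the stay action is of no use to an $\varepsilon$-optimal policy. A hard generic instance with error about $\delta-\varepsilon$ thus becomes a hard improvable instance with error $\delta$. The heuristic in this instance is the exact value function of a policy known to the learner.

### 4.2 Upper Bound: One Comparison Principle

Define

$$\mathrm{pen}_{s,a}(w)=\frac{\mathrm{sp}(w)}{m+1}+8\sqrt{\frac{\mathrm{Var}_{s,a}w}{m}}.$$

Call $w:\mathcal S\to\mathbb R$ *certifiable* if every state $s$ has an action $a$ with

$$w(s)\le\bar r(s,a)+\gamma\max\{\min w,\ P_{s,a}w-\mathrm{pen}_{s,a}(w)\}. \tag{4}$$

**Proposition 4.** *Suppose that $\|h\|_\infty\le2H$, the lookahead noise is at most $\sigma$, and $k\ge1000\log\big(10SA(10H^2/\xi+4)\big)$. For any fixed certifiable $w$, with probability at least $9/10$,*

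$$V^{\hat\pi}\ge h+w-4H\sigma/\sqrt m-2H\xi.$$

It remains to find a certifiable function close to $u^*$. For generic heuristics we shift $u^*$ down. For improvable ones we also truncate it at zero, which reduces its span. For consistent ones all shaped rewards are nonpositive, so we can apply a quadratic transformation whose Jensen gap pays for the variance penalty.

**Theorem 5.** *Take $k$ as in Proposition 4 and put $\beta=5H/\sqrt m$. With probability at least $9/10$, the loss of Algorithm 1 on an instance of class $\mathsf C$ is at most $E_{\mathsf C}+4H\sigma/\sqrt m+2H\xi$, where*

$$E_{\mathsf{gen}}=\delta\beta,\qquad E_{\mathsf{imp}}=\frac{\delta\beta}{1+\beta},\qquad E_{\mathsf{con}}=25\delta\sqrt{\frac Hm}+146\,\frac{\delta H}m.$$

### 4.3 Relationship with Horizon Shortening

The first two expressions also describe HuRL with unlimited data.

**Proposition 6.** *Let $\beta=(1-\lambda)\gamma H$. Every optimal policy of the reshaped MDP (1) has loss at most $\delta\beta$ in the classes $\mathsf{gen}$ and $\mathsf{con}$, and at most $\delta\beta/(1+\beta)$ in the class $\mathsf{imp}$. Each bound is attained in a deterministic two-state MDP, provided that the bound is at most $H$.*

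For comparison, the $\ell_\infty$ bias bound in [1, Section 4.3] reads $\delta(1+\beta)^2/2$ in this notation.

Now take $\sigma=0$ and $\delta\le\sqrt H$, and solve $n=H^2\Phi_{\mathsf C}/\varepsilon^2$ for $\varepsilon$. In the generic and improvable classes the solutions are $\delta\beta$ and $\delta\beta/(1+\beta)$, with $\beta=H/\sqrt n$. These are the worst-case biases of HuRL at $(1-\lambda)\gamma=n^{-1/2}$. Within the range of Theorem 1, and up to logarithmic factors in $n$, having $n$ samples per pair is therefore worth as much as exact planning at horizon $\min\{H,\sqrt n\}$.

Consistency does not reduce HuRL's bias, yet it lowers the achievable loss below the generic one by a factor of order $\sqrt{\min\{H,n\}}$. Its benefit lies entirely in estimation, so an analysis of the bias alone cannot detect it.

## 5 Related Work

**Horizon shortening.** The reshaped MDP (1) also defines the $\kappa$-greedy policies of Efroni et al. [7]. The factor $\beta/(1+\beta)$ is their contraction coefficient, and the upper bounds in Proposition 6 use the same kind of contraction argument. The case $\lambda=0$ of the generic bound is classical [8]. Our addition is the match with minimax sample complexity.

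**Learning with a generative model.** The rate $H^3/\varepsilon^2$ without a heuristic is established in [2–5]. Our two-state instances adapt the construction of Azar et al. [2], and the term involving $\sigma$ is the familiar cost of estimating $PV^*$. For a constant heuristic, the error is the span of $V^*$, and the known rate is $H^2\delta/\varepsilon^2$ for $\delta\ge1$ [5, 9]. The ladder shows that a nonconstant heuristic of the same error can leave a problem that is harder by a factor of $\delta$, for $\delta$ up to $\sqrt H$.

**Warm starts and variance reduction.** Using a reference value function as a control variate is standard [10, 11], and the generic upper bound has the form one expects from that idea. The closest recent work is by Chen, Lu and Zhang [12], who halve the error $\delta$ of a consistent estimate with $\tilde O(H^3/\delta^2)$ samples per pair and little memory. They observe that $\mathcal Th\le h$ controls the cumulative variance in their analysis, whereas the reverse inequality does not, and they also use a quadratic correction. Theorem 1 gives an information-theoretic separation between the two conditions. It also identifies the optimal cost of that halving step as $\tilde\Theta(H+H^2\min\{\sigma^2,H\}/\delta^2)$ when memory is unrestricted.

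**Shortest paths.** Shaping with a consistent heuristic produces nonnegative costs. Accordingly, our term $H\delta^2/\varepsilon^2$ is the discounted counterpart of the stochastic shortest path rate of Chen et al. [13], and we do not claim that term on its own as new.

**RL with advice.** Golowich and Moitra [14] and Gupta et al. [15] show that value predictions can shrink the set of states and actions that must be explored. Feng et al. [3] study the help given by an approximate model. We study how the dependence on the horizon changes with the heuristic's accuracy and the sign of its Bellman residual.

**Pessimistic estimation.** Step 3 of Algorithm 1 is a quantile-of-means estimator of the kind that Cassel and Rosenberg [16] use for exploration. We analyze it with Feige's inequality [17] and a grid version of the leave-one-out argument of Agarwal et al. [18]. Monotone pessimistic operators that commute with shifts appear in [19], and comparison with truncated value functions appears in [20].

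## 6 Discussion and Limitations

The bias bounds of [1] are unaffected by our results, but the advice drawn from them needs a qualification. In the worst case, improvability makes it cheap to match the heuristic's accuracy, while consistency makes it cheaper to go beyond it. This advantage of consistency disappears when the lookahead noise $\sigma$ is as large as $\delta$.

Our classes measure error uniformly over states. Pessimism has a separate benefit when the heuristic is accurate only along optimal trajectories [1, Section 4.4], and we do not study that setting or the cost of building a heuristic. Three quantitative questions also remain open. For noisy improvable heuristics with $|\delta-\varepsilon|<\varepsilon/2$, our bounds match only up to a factor of two in accuracy. For a fixed initial distribution, we locate the threshold $\varepsilon=\delta$ only up to a constant factor. Finally, Theorem 1 does not cover $S<8\sqrt H$.

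## A Missing Proofs

Two probabilistic lemmas used here are proved in Appendix B.

### A.1 Proof of Proposition 2

Since $K\le4b+1$ and $H\ge2$, the number of states is $3(K+2)\le\frac32\sqrt H+9\le8\sqrt H$. Also,

$$(K+1)b\le4b^2+2b\le H/16+\sqrt H/4\le H/4.$$

Thus $(1-\gamma)V\in[\frac12,\frac34]$. Since $b/K\le\frac14$, all rewards lie in $[0,1]$.

By construction, $(\mathcal BV)(s,a)=V(s)$ unless $a$ is an incorrect action at a decision state. In that case $(\mathcal BV)(s,a)=V(s)-\Delta$, where

$$\Delta=2\gamma\eta b\in[48\varepsilon/H,\ 96\varepsilon/H].$$

Hence $V^*=V$, and (2) gives $\|V^*-V^\pi\|_\infty\le H\Delta\le96\varepsilon$.

Fix $\pi$. Let $\omega_i$ be its probability of an incorrect action at $x_i$, with $\omega_0=\omega_{K+1}=0$, and let $\ell_i=V^*(x_i)-V^\pi(x_i)\ge0$. Observed every two steps, the level $i$ is a birth-death chain with some transition matrix $Q$, and

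$$\ell=\Delta\omega+\gamma^2Q\ell. \tag{5}$$

Detailed balance gives an invariant measure $\nu$ of $Q$ with $\nu_1=1$,

$$\frac{\nu_{i+1}}{\nu_i}=\frac{1/2-\eta\omega_i}{1/2+\eta\omega_{i+1}}\quad(1\le i<K),$$

and boundary values $\nu_0=K(\frac12+\eta\omega_1)$ and $\nu_{K+1}=K\nu_K(\frac12-\eta\omega_K)$.

Each displayed ratio lies in $[1-4\eta,1]$. By (3), $\eta K\le192\varepsilon/H+\eta\le\frac18$. Therefore $\nu_i\in[\frac12,1]$ for $1\le i\le K$, and $\nu_0,\nu_{K+1}\le K$.

Let $d$ put mass $\frac13$ on each of $x_0$ and $x_{K+1}$, and mass $\frac1{3K}$ on each decision state. Then $\nu_i\le3K\,d(x_i)$ for all $i$. Multiplying (5) on the left by $\nu$ gives

$$3K\big(V^*(d)-V^\pi(d)\big)\ge\sum_i\nu_i\ell_i=\frac{\Delta}{1-\gamma^2}\sum_i\nu_i\omega_i\ge\frac{H\Delta}2\cdot\frac{K\bar\omega}2\ge12K\varepsilon\bar\omega.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

The new rewards lie in $[0,1]$ because $0\le h\le H$. The stay action backs up a function $f$ to $(1-\gamma)h+\gamma f$. This equals $h$ for $f=h$ and is at most $V^*$ for $f=V^*$, which proves the first claims.

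Suppose $V^\pi>h$. Then staying backs up $V^\pi$ to strictly less than $V^\pi$. Since $(\mathcal BV^\pi)(\cdot,\pi)=V^\pi$, the policy $\pi$ never stays with probability one, and $(\mathcal BV^\pi)(\cdot,\pi')\ge V^\pi$. By (2), $V^{\pi'}\ge V^\pi$.

Suppose instead that $V^{\pi'}\ge h$. Then staying backs up $V^{\pi'}$ to at most $V^{\pi'}$, so $(\mathcal BV^{\pi'})(\cdot,\pi)\le V^{\pi'}$. The reversed form of (2) gives $V^{\pi'}\ge V^\pi$. $\blacksquare$

### A.3 Proof of Theorem 1(a) and (c)

Each hard family is built from one component. We take as many disjoint copies as fit into $S$ states, each with its own hidden actions. Leftover states are absorbing with reward $1$, and we set $\bar h=H$ on them. Every family below has at least $S/18$ decision states, each with at least $A-1\ge2$ candidate actions. Neither $r$ nor $h$ depends on the hidden actions.

Each component has a distribution $d$ with

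$$V^*(d)-V^\pi(d)\ge4\varepsilon\,\bar\omega(\pi). \tag{6}$$

Let $d_0$ be the average of $d$ over the copies. A policy that is $\varepsilon$-optimal, even just at $d_0$, then has $\bar\omega\le\frac14$ over all copies together. By Lemma B.1, finding one requires

$$N\ge c\,SA/D, \tag{7}$$

where $D$ is the squared Hellinger distance between the outcomes of a correct and an incorrect action. We bound $D$ using $(\sqrt s-\sqrt t)^2\le(s-t)^2/\max\{s,t\}$. It suffices to prove each term of $n_{\mathsf C}$ separately.

**A two-state component.** The decision state $x$ has reward $1$. The correct action moves to a state $z$ with probability $p$, and incorrect actions do so with probability $p+\eta$. Otherwise the state remains $x$. State $z$ has reward $1-\kappa$ and returns to $x$ with probability $\rho$. Take $d$ to be the point mass at $x$, and put $R=1-\gamma+\gamma\rho$. Any $R\in[1/H,1]$ can be obtained in this way.

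Suppose $\pi$ errs with probability $\omega$, and put $p'=p+\eta\omega$. Solving the two Bellman equations gives

$$H-V^\pi(x)=\frac{H\kappa\gamma p'}{R+\gamma p'},\qquad H-V^\pi(z)=\frac{\kappa(1+H\gamma p')}{R+\gamma p'}. \tag{8}$$

The correct action is optimal, and

$$V^*(x)-V^\pi(x)=\frac{H\kappa\gamma\eta\omega R}{(R+\gamma p)(R+\gamma p')}. \tag{9}$$

**The constant term.** Take $p=\rho=0$, $\eta=\kappa=1$ and $h=V^*$. Transitions are deterministic, so the instance lies in all three classes. By (9), the loss at $x$ is at least $H\omega/2$, so (6) holds. Here $D=2$, and (7) gives $N\ge cSA$. From now on we may ignore any term that is bounded by an absolute constant.

**The terms in $\Phi_{\mathsf{con}}$.** Take $h\equiv H$, which is consistent and noiseless. Put $\kappa=\delta R$ and $\eta=48\varepsilon/(H\delta)$. If $p,\eta\le R$, then (9) is at least $H\delta\eta\omega/12=4\varepsilon\omega$, so (6) holds. We use two choices of parameters.

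- If $\varepsilon\le\delta/48$, take $p=R=1/H$. Then $\eta\le R$ and $D\le\eta^2/p+\eta^2/(1-p)\le2H\eta^2$. Hence $N\ge cSA\,H\delta^2/\varepsilon^2$.
- If $H\delta/\varepsilon\ge48$, take $p=0$ and $R=\min\{1,1/\delta\}$. Then $\eta\le R$ and $D\le2\eta$. Hence $N\ge cSA\,H\delta/\varepsilon$.

In both cases $\kappa\le1$, and (8) gives $H-V^*(x)\le H-V^*(z)=\delta$. So the instances lie in $\mathsf{con}$. If $\varepsilon>\delta/48$, the first term is at most $48$ times the second. If $H\delta/\varepsilon<48$, the second is bounded by a constant. Thus $N\ge cSA\,H^2\Phi_{\mathsf{con}}/\varepsilon^2$ in all cases.

**The remaining terms.** We now use the ladder, for which (6) is Proposition 2 and $D\le4\eta^2$. Thus (7) gives

$$N\ge cSA\,H^2b^2/\varepsilon^2.$$

If $Hb/\varepsilon<768$, so that (3) fails, this bound already follows from the constant term. It remains to choose $b$ and $h$.

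- *The noise term, for $\sigma>0$.* Take $b=\min\{\sigma,\sqrt H/8\}$ and $h=V^*$. The two outcomes of a transition differ in value by at most $2b$, so $\mathrm{Var}_{s,a}h\le b^2\le\sigma^2$. The instance lies in all three classes.
- *The term $\Phi_{\mathsf{gen}}$.* Take $b=\min\{\delta/2,\sqrt H/8\}$ and $h=\bar h-b$. This heuristic is noiseless, and $0\le V^*-h\le2b\le\delta$.
- *The term $\Phi_{\mathsf{imp}}$, for $\delta>\varepsilon$.* Take $b=\min\{(\delta-\varepsilon)/3,\sqrt H/8\}$ and $h=\bar h-\varepsilon-2b$. Then $h\ge0$ and $\varepsilon<V^*-h\le\delta$. Build the ladder with $A-1$ actions and add the stay action. By Lemma 3 the instance is improvable, and it is still noiseless. An $\varepsilon$-optimal $\pi$ has $V^\pi>h$, so $\pi'$ is $\varepsilon$-optimal too. The learner can compute $\pi'$ from $\pi$, so (7) applies.

This proves (a).

Only the last item used optimality at every state. For (c), when $\delta>96\varepsilon$, replace it by $b=\min\{(\delta-96\varepsilon)/3,\sqrt H/8\}$ and $h=\bar h-96\varepsilon-2b$. Then $h\ge H/2-H/32-H/4\ge0$ and $96\varepsilon<V^*-h\le\delta$. Proposition 2 gives $V^{\pi'}\ge h$ for every $\pi$. By Lemma 3, $V^{\pi'}(d_0)\ge V^\pi(d_0)$, and (7) applies again. $\blacksquare$

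### A.4 Proof of Proposition 4

Each $q_{s,a}$ is monotone, commutes with adding constants, and satisfies $\min u\le q_{s,a}(u)\le\max u$. Hence $\hat{\mathcal T}$ is monotone, and $\hat{\mathcal T}(u+\zeta)=\hat{\mathcal T}u+\gamma\zeta$ for constants $\zeta$. Also $|\hat r|\le5H$.

**Existence of $\hat u$.** Let $z_0$ be the largest grid point that is at most $-5H^2$. The set of grid vectors with $u\le\hat{\mathcal T}u$ contains the constant $z_0$ and is closed under pointwise maxima. Its members satisfy $\max u\le5H+\gamma\max u$, so they are bounded by $5H^2$. It therefore has a greatest element $\hat u$. The values of $\hat u$ lie in $G=\xi\mathbb Z\cap[z_0,5H^2]$, and $|G|\le10H^2/\xi+2$.

**Leaving out one state.** Fix $s\in\mathcal S$ and $z\in G$. Let $u^{s,z}$ be the greatest grid vector with $u(s)=z$ and $u\le\hat{\mathcal T}u$ at all other states. It exists by the same argument, and it does not depend on the samples drawn at $s$.

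We claim that $u^{s,z}=\hat u$ when $z=\hat u(s)$. Indeed, $u^{s,z}\ge\hat u$ by maximality. Monotonicity then gives $(\hat{\mathcal T}u^{s,z})(s)\ge(\hat{\mathcal T}\hat u)(s)\ge z$. So $u^{s,z}\le\hat{\mathcal T}u^{s,z}$ at every state, which implies $u^{s,z}\le\hat u$.

**The good event.** Put $e=2\sigma/\sqrt m$. At each $(s,a)$, apply Lemma B.2 to $h$, to $w$, and to every $u^{s,z}$ with $z\in G$. For the last of these, condition on the samples at other states. A union bound over $SA(|G|+2)$ events shows that, with probability at least $9/10$, for all $(s,a)$,

$$|\hat r(s,a)-\bar r(s,a)|\le e,\qquad q_{s,a}(\hat u)\le P_{s,a}\hat u,\qquad q_{s,a}(w)\ge P_{s,a}w-\mathrm{pen}_{s,a}(w).$$

**Conclusion.** The first two inequalities give $h+\hat u\le(\mathcal B(h+\hat u))(\cdot,\hat\pi)+e$. By (2),

$$V^{\hat\pi}\ge h+\hat u-He.$$

The first and third inequalities, together with $q_{s,a}(w)\ge\min w$ and (4), give $\hat{\mathcal T}w\ge w-e$. Let $w'$ be $w-H(e+\xi)$ rounded down to the grid. Since $1+\gamma H=H$,

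$$\hat{\mathcal T}w'\ge w-e-\gamma\big(H(e+\xi)+\xi\big)\ge w-H(e+\xi)\ge w'.$$

Thus $\hat u\ge w'\ge w-He-(H+1)\xi$. Combining the two bounds proves the claim. $\blacksquare$

### A.5 Proof of Theorem 5

In all three classes $\|h\|_\infty\le2H$. By Proposition 4, it suffices to find a certifiable $w$ with $u^*-w\le E_{\mathsf C}$. Since $\mathrm{Var}\,w\le\mathrm{sp}(w)^2/4$,

$$\mathrm{pen}(w)\le5\,\mathrm{sp}(w)/\sqrt m=\beta\,\mathrm{sp}(w)/H. \tag{10}$$

**Generic.** Take $w=u^*-\delta\beta$. For $a=\pi^*(s)$, (10) gives

$$\bar r+\gamma(Pw-\mathrm{pen}(w))\ge u^*(s)-\gamma\delta\beta-\delta\beta/H=w(s).$$

**Improvable.** Put $t=\delta\beta/(1+\beta)$ and $w=(u^*-t)_+$, so that $u^*-w\le t$. By (10), $\mathrm{pen}(w)\le\beta(\delta-t)/H=t/H$. If $w(s)>0$, then $a=\pi^*(s)$ gives

$$\bar r+\gamma(Pw-\mathrm{pen}(w))\ge u^*(s)-\gamma t-t/H=w(s).$$

If $w(s)=0$, improvability supplies an action with $\bar r(s,a)\ge0$. Then (4) holds because $\min w\ge0$.

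**Consistent.** Let $v=-u^*\in[0,\delta]$, and put

$$\tau=\min\{1,12\sqrt{H/m}\},\qquad\kappa=\tau/\delta,\qquad\zeta=\frac{146H\delta}{\tau m}.$$

Define $\varphi(t)=t+\kappa t(2\delta-t)$. On $[0,\delta]$ this function is concave, with $\varphi(0)=0$, $1\le\varphi'\le3$, and $0\le\varphi(t)-t\le\tau\delta$. Take $w=-\varphi(v)-\zeta$.

For $a=\pi^*(s)$ we have $v(s)=-\bar r+\gamma Pv$, and consistency gives $-\bar r\ge0$. Using first $\varphi'\ge1$ and then concavity,

$$\varphi(v(s))\ge-\bar r+\varphi(\gamma Pv)\ge-\bar r+\gamma\varphi(Pv)=-\bar r+\gamma P\varphi(v)+\gamma\kappa\,\mathrm{Var}\,v.$$

Moreover, $\mathrm{sp}(w)\le2\delta$ and $\mathrm{Var}\,w\le9\,\mathrm{Var}\,v$. By the AM–GM inequality,

$$\mathrm{pen}(w)\le\frac{2\delta}m+24\sqrt{\frac{\mathrm{Var}\,v}m}\le\kappa\,\mathrm{Var}\,v+\frac{2\delta}m+\frac{144}{\kappa m}\le\kappa\,\mathrm{Var}\,v+\frac\zeta H.$$

Together, these bounds give

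$$\bar r+\gamma(Pw-\mathrm{pen}(w))\ge-\varphi(v(s))-\gamma\zeta-\zeta/H=w(s).$$

So $w$ is certifiable. Finally, $u^*-w\le\tau\delta+\zeta$. Here $\tau\delta\le12\delta\sqrt{H/m}$ and $\zeta\le\max\{146\delta H/m,\ 13\delta\sqrt{H/m}\}$, so the sum is at most $E_{\mathsf{con}}$. $\blacksquare$

### A.6 Proof of Theorem 1(b)

Take $\xi=\varepsilon/(100H^2)$, so that $2H\xi=\varepsilon/(50H)$. Since $S\ge\sqrt H$, we can take $k=O(\log(SAH/\varepsilon))$. Algorithm 1 uses $SAkm$ samples.

If $\sigma^2+\Phi_{\mathsf C}>H$, replace $h$ by the constant $H$. This heuristic is consistent and noiseless, with error at most $H$. By Theorem 5, $m=\lceil CH^3/\varepsilon^2\rceil$ suffices.

Otherwise, keep $h$ and take $m=\lceil Cn_{\mathsf C}\rceil$ with $C$ large. Then $4H\sigma/\sqrt m+2H\xi\le\varepsilon/2$. In the generic and consistent classes, also $E_{\mathsf C}\le\varepsilon/2$. In the improvable class there are three cases.

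- If $\delta\le\varepsilon/2$, then $E_{\mathsf{imp}}\le\delta\le\varepsilon/2$.
- If $\delta\ge3\varepsilon/2$, then $E_{\mathsf{imp}}\le3(\delta-\varepsilon)\beta\le\varepsilon/2$.
- Otherwise $E_{\mathsf{imp}}\le\delta\le3\varepsilon/2$, and the loss is at most $2\varepsilon$.

It remains to sharpen the last case when $\sigma=0$. Put $y=1/\beta=\sqrt m/(5H)$. For $C\ge100$ we have $y\ge2(\delta-\varepsilon)_+/\varepsilon$ and $y\ge1/(5H)$. Therefore

$$E_{\mathsf{imp}}=\frac{\delta}{1+y}\le\varepsilon\,\frac{1+y/2}{1+y}=\varepsilon-\frac{\varepsilon y}{2(1+y)}\le\varepsilon-\frac{\varepsilon}{11H}.$$

This leaves room for the rounding error $\varepsilon/(50H)$. $\blacksquare$

### A.7 Proof of Proposition 6

Shifting $h$ by a constant does not change the optimal policies of (1). So we may assume $0\le u^*\le\delta$ in every class. Put $g=(1-\lambda)\gamma$ and

$$t=\frac{g\delta}{1-\lambda\gamma}=\frac{\delta\beta}{1+\beta}.$$

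Write the optimal value of (1) as $h+\tilde u$. Then $\tilde u$ is the fixed point of $\tilde{\mathcal T}u=\max_a\{\bar r+\lambda\gamma Pu\}$. Since $\tilde{\mathcal T}u^*\le u^*\le\tilde{\mathcal T}u^*+g\delta$, we have $u^*-t\le\tilde u\le u^*$.

Under an optimal policy $\tilde\pi$ of (1),

$$\tilde u=\bar r+\gamma P\tilde u-gP\tilde u.$$

In general $\tilde u\ge-t$, so (2) gives $V^{\tilde\pi}\ge h+\tilde u-Hgt\ge V^*-\delta\beta$. If $h$ is improvable, then $\tilde{\mathcal T}0\ge0$ and hence $\tilde u\ge0$. In that case (2) gives $V^{\tilde\pi}\ge h+\tilde u\ge V^*-t$.

For tightness, let $z$ be absorbing with reward $1$. At a second state $s$, one action earns $1$ and moves to $z$, and another earns $1-\Delta$ and remains at $s$. Thus $V^*\equiv H$, and remaining forever has loss $H\Delta$. Take $h(z)=H-\delta$ and $h(s)=H-\alpha$. Then $\tilde u(z)=\delta-t$. After subtracting $h(s)$, the reshaped values of moving and of remaining forever are, respectively,

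$$\alpha-t\qquad\text{and}\qquad\frac{(1-\gamma)\alpha-\Delta}{1-\lambda\gamma}.$$

They are equal for each of the following choices, so remaining is optimal in (1).

- Take $\alpha=0$ and $\Delta=g\delta$, which is at most $1$ when $\delta\beta\le H$. The loss is $\delta\beta$. The heuristic $h$ is generic, and $h+\delta$ is consistent with error $\delta$.
- Take $\alpha=t$ and $\Delta=t/H$. The loss is $t$. The heuristic is improvable, because remaining at $s$ has $\bar r=0$ and state $z$ has $\bar r=\delta/H$. $\blacksquare$

## B Technical Lemmas

### B.1 Finding Hidden Actions

Consider a set $X$ of decision states, each with $J\ge2$ candidate actions, and a hidden vector $\theta\in[J]^X$. A query to $(x,\theta_x)$ returns a $\mathrm{Bernoulli}(p)$ outcome. A query to any other candidate returns a $\mathrm{Bernoulli}(p+\eta)$ outcome. Nothing else depends on $\theta$. Let

$$D=\big(\sqrt p-\sqrt{p+\eta}\big)^2+\big(\sqrt{1-p}-\sqrt{1-p-\eta}\big)^2.$$

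**Lemma B.1.** *Suppose that an adaptive learner makes at most $N\le|X|J/(160000D)$ queries and outputs $\hat\pi$. Then $\Pr_\theta(\bar\omega(\hat\pi)>\frac14)>\frac1{10}$ for some $\theta$.*

*Proof.* Draw $\theta$ uniformly. Let $N_x$ and $N_{x,a}$ count the queries at $x$ and at $(x,a)$. Put $n_0=20N/|X|$ and $n_1=\lfloor20n_0/J\rfloor$. At most $|X|/20$ states have $N_x>n_0$. Also $n_1D\le1/400$.

Fix $x$ and the hidden actions at all other states. Let $\mathbb E_a$ denote expectation when $\theta_x=a$, and let $\mathbb E_0$ denote expectation when every candidate at $x$ is incorrect. Let $F_a$ be the event that the learner makes an $(n_1+1)$-st query to $(x,a)$ within its first $n_0$ queries at $x$. Define

$$f_a=\mathbf 1[F_a]+\hat\pi(a|x)\,\mathbf 1[N_{x,a}\le n_1]\in[0,1].$$

Then $\hat\pi(a|x)\le\mathbf 1[N_x>n_0]+f_a$.

The value of $f_a$ is determined by the first $n_1$ samples at $(x,a)$, the samples at other pairs, and the learner's randomness. Only the first of these has a different law under $\mathbb E_a$ and $\mathbb E_0$. Squared Hellinger distance is subadditive over products and bounds the squared total variation distance. Hence

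$$\mathbb E_af_a\le\mathbb E_0f_a+\sqrt{n_1D}\le\mathbb E_0f_a+\tfrac1{20}.$$

At most $n_0/(n_1+1)\le J/20$ of the events $F_a$ occur, so $\sum_af_a\le J/20+1$. Averaging over $a$, the other hidden actions, and $x$ gives

$$\mathbb E[1-\bar\omega]\le\frac1J+\frac3{20}\le\frac{13}{20}.$$

By Markov's inequality, $\Pr(\bar\omega\le\frac14)\le\frac{13}{15}<\frac9{10}$. The same bound must hold for some fixed $\theta$. $\blacksquare$

### B.2 Quantiles of Batch Means

We use the following case of Feige's inequality [17, Theorem 1]. If $Y_1,\dots,Y_m$ are independent nonnegative random variables with mean $1$, then $\Pr(\sum_iY_i<m+1)\ge1/13$.

**Lemma B.2.** *Fix $(s,a)$ and a function $f$. Each of the following fails with probability at most $\exp(-k/1000)$:*

1. *$q_{s,a}(f)\le P_{s,a}f$;*
2. *$q_{s,a}(f)\ge P_{s,a}f-\mathrm{pen}_{s,a}(f)$;*
3. *the median of the batch means of $f$ is within $2\sqrt{\mathrm{Var}_{s,a}f/m}$ of $P_{s,a}f$.*

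*Proof.* Let $\mu=Pf-\min f$. If $\mu=0$, then $Z_j(f)=Pf$ almost surely. Otherwise, apply Feige's inequality to the variables $(f(s')-\min f)/\mu$ in batch $j$. In both cases $\Pr(Z_j(f)\le Pf)\ge1/13$. By Hoeffding's inequality, the first statement fails with probability at most $\exp(-2k(\frac1{13}-\frac1{25})^2)$.

Each $Z_j(f)$ has mean at least $Pf-\mathrm{sp}(f)/(m+1)$ and variance at most $\mathrm{Var}f/m$. By Chebyshev's inequality, it falls below $Pf-\mathrm{pen}(f)$ with probability at most $1/64$. So the second statement fails with probability at most $\exp(-2k(\frac1{25}-\frac1{64})^2)$.

Finally, each batch mean leaves the interval in the third statement with probability at most $1/4$. So the median leaves it with probability at most $\exp(-k/8)$. All three bounds are at most $\exp(-k/1000)$. $\blacksquare$
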